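# The exact minimax remainder for binary regression with sparse low-rank level sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a conditional probability $p(\boldsymbol X)=\mathbb P(y=1\mid \boldsymbol X)$ from a high-dimensional matrix $\boldsymbol X$, when each level set of $p$ is approximated by a halfspace with a low-rank, two-way sparse coefficient. Earlier guarantees give orders of magnitude under margin conditions. We identify the optimal constant. Let $L$ be the logarithm of the number of row and column supports. Suppose that the fractions of active rows and columns vanish, that $L$ dominates the number of parameters on one support, and that $L=o(n)$. We construct an estimator whose mean squared error exceeds the level-wise approximation error by at most $(1+o(1))(L/4n)^{2/3}$, uniformly over all distributions. We prove that no estimator has a smaller constant. The constant is also attained when rank and sparsity are unknown. In the same regime, when the model is correct, the minimax $L_1$ risk is asymptotically between $0.550(L/n)^{1/3}$ and $0.578(L/n)^{1/3}$.

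*Keywords:* exact minimax constant, matrix-valued predictors, level sets, oracle inequality, exponential weights.

## 1 Introduction

Suppose that a binary outcome is to be predicted from a matrix, such as a patient's brain connectivity network. A probability for the outcome is more useful than a label, and a scientist also wants to know which few nodes matter. The manuscript [1] meets both needs by fitting a sparse low-rank classifier at each probability level and averaging the decisions.

Consider $d\times d$ predictors and coefficients of rank $r$ with $s_1$ active rows and $s_2$ active columns. With $H$ levels, the main result of [1], its Theorem 5.3, bounds the $L_1$ error with high probability by
$$
\frac1H+CH\left(\frac{r(s_1+s_2)\log d}{n}+a_n\right)^{\alpha/(2-\alpha)}. \tag{1}
$$
Here $a_n$ is an approximation error and $\alpha$ is a margin exponent. Lee, Li, Zhang and Wang [2] develop the same framework further and remove the factor $H$ from the leading term, up to a logarithm. They also assume a margin-type condition.

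Our aim is to find the best possible bound, including its constant. In the regime of [1], where $(r,s_1,s_2)$ is fixed, $d\to\infty$ and $\log d=o(n)$, we show that
$$
\inf_{\hat f}\ \sup_{\mathbb P}\Big\{\mathbb E\|\hat f-p\|_2^2-\mathcal A(\mathbb P)\Big\}=(1+o(1))\left(\frac{(s_1+s_2)\log d}{4n}\right)^{2/3}.
$$
The supremum is over all distributions, and $\mathcal A(\mathbb P)$ is twice the average, over levels, of the excess risk of the best classifier. The rank does not appear at first order. The upper bound comes from a finite-sample inequality that needs no margin condition and no bound on the coefficients.

The reduction from probability estimation to weighted classification is due to Langford and Zadrozny [3] and Wang, Shen and Liu [4]. It rests on Schervish's representation of proper losses [5]. Cube-root exponents are familiar from monotone single index models [6] and from entropy bounds for misspecified regression [7], and we do not claim the exponent as new.

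The work closest to our method concerns omniprediction. Gibbs and Tibshirani [8] combine level-wise empirical minimizers and control the worst level at a root-$n$ rate, up to logarithms. Liu, Luo and Ratliff [9] run exponential weights over pairs of a predictor and a threshold, and obtain regret of order $T^{1/3}$ for Lipschitz proper losses. Exact minimax constants are known for Gaussian models such as Sobolev ellipsoids [10] and sparse linear regression [11]. We know of no earlier one for a model defined through its level sets.

**Notation.** Labels take values in $\{0,1\}$. Norms $\|\cdot\|_1$ and $\|\cdot\|_2$ of functions refer to the law of $\boldsymbol X$. We write $\mathbb 1_S$ for $\mathbb 1\{\boldsymbol X\in S\}$. Integrals in $\pi$ run over $[0,1]$, logarithms are natural, and $C$ is a universal constant that may change between occurrences. Proofs are in the Appendix.

## 2 Two learning problems

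We observe $n$ independent copies of $(\boldsymbol X,y)\sim\mathbb P$, with $\boldsymbol X\in\mathbb R^{d_1\times d_2}$. Fix positive integers $r$, $s_1\le d_1$ and $s_2\le d_2$. Let $\mathcal S$ consist of the sets $\{\boldsymbol X:\langle \boldsymbol X,\boldsymbol B\rangle+b\ge0\}$, where $\boldsymbol B$ has rank at most $r$, at most $s_1$ nonzero rows and at most $s_2$ nonzero columns. Fixing the permitted rows and columns gives $\mathcal S=\mathcal S_1\cup\dots\cup\mathcal S_M$. Put
$$
M=\binom{d_1}{s_1}\binom{d_2}{s_2},\qquad L=\max(1,\log M),\qquad V=9\{r(s_1+s_2)+1\},\qquad W=L+V.
$$
Each $\mathcal S_j$ has VC dimension at most $V$, and $\mathcal S$ has VC dimension at most $4W$ (Appendix A.1).

2.1 *Regression under an arbitrary distribution.* At level $\pi$, charge $\pi$ for a false positive and $1-\pi$ for a false negative. Up to a term free of $S$, the risk of a classifier $S$ is
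$$R_\pi(S)=\mathbb E[(\pi-y)\mathbb 1_S].$$
The level set $\{p\ge\pi\}$ minimizes it. Define the approximation error
$$
\mathcal A(\mathbb P)=2\int\Big[\inf_{S\in\mathcal S}R_\pi(S)-R_\pi(\{p\ge\pi\})\Big]d\pi .
$$
By (3) below, $\mathcal A(\mathbb P)\le\|f-p\|_2^2$ for every $[0,1]$-valued $f$ whose level sets lie in $\mathcal S$.

**Question 1.** By how much must the mean squared error exceed $\mathcal A(\mathbb P)$ in the worst case?

2.2 *Regression under a correct model.* Let $\mathcal P_0=\{\mathbb P:\mathcal A(\mathbb P)=0\}$. This class contains every law for which the level sets of $p$ lie in $\mathcal S$. The coefficient and its support may change with the level.

**Question 2.** How large is the minimax $L_1$ risk over $\mathcal P_0$, and does a correct model reduce the constant?

We answer Question 1 exactly, and Question 2 to within five percent, in the following regime.

**Assumption 1 (High-dimensional regime).** *As $n\to\infty$, we have $\min(d_1/s_1,d_2/s_2)\to\infty$, $V=o(L)$ and $L=o(n)$.*

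The assumption concerns only the dimensions. It holds when $(r,s_1,s_2)$ is fixed, $d_1=d_2=d\to\infty$ and $\log d=o(n)$. In that case $L\sim(s_1+s_2)\log d$.

## 3 From classification to regression: the gain from averaging

We begin at the population level. At a given point, a collection of randomized classifiers is described by a profile $\gamma=(\gamma_\pi)_{\pi\in[0,1]}$ with values in $[0,1]$. Averaging gives the prediction $g=\int\gamma_\pi d\pi$. We measure the departure of the profile from a step function by
$$
\nu(\gamma)=\int|\pi-g|\,\big|\gamma_\pi-\mathbb 1\{\pi\le g\}\big|\,d\pi .
$$

**Proposition 3.1 (Gain from averaging).** *For every measurable profile and all $\theta,\beta>0$,*
$$
\int\pi\gamma_\pi\,d\pi=\frac{g^2}2+\nu(\gamma),\qquad
\frac\theta2\int\gamma_\pi(1-\gamma_\pi)\,d\pi\le\beta\,\nu(\gamma)+\frac{\theta^2}{24\beta}. \tag{2}
$$

The identity says that averaging lowers the integrated classification loss by $\nu(\gamma)$. The inequality says that this gain covers the variance of the classifiers, apart from a term of order $\theta^2$. Equality holds for a profile that falls linearly from one to zero over an interval of length $\theta/\beta$. Our least favorable distributions imitate this profile.

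For a function $f$ and a measurable family of sets $\mathbf S=(S_\pi)$, write
$$
\mathcal R(f)=\mathbb E\big[\tfrac12f^2-yf\big],\qquad \mathcal R(\mathbf S)=\int R_\pi(S_\pi)\,d\pi,\qquad \mathcal R^*=\int\inf_{S\in\mathcal S}R_\pi(S)\,d\pi .
$$
Let $\bar S=\int\mathbb 1_{S_\pi}d\pi$, and let $\nu(\mathbf S)\ge0$ be the expectation of $\nu$ at the profile $(\mathbb 1_{S_\pi})_\pi$. The identity in (2) gives
$$
\mathcal R(\mathbf S)=\mathcal R(\bar S)+\nu(\mathbf S),\qquad \|f-p\|_2^2-\mathcal A(\mathbb P)=2[\mathcal R(f)-\mathcal R^*]. \tag{3}
$$
For a $[0,1]$-valued function $q$, define
$$D(\mathbf S,q)=\int\mathbb E\big[|q-\pi|\,\mathbb 1_{S_\pi\Delta\{q\ge\pi\}}\big]d\pi.$$
The integrand equals $\mathbb E[(\pi-q)(\mathbb 1_{S_\pi}-\mathbb 1\{\pi\le q\})]$. Hence
$$
D(\mathbf S,q)=\int\mathbb E[(\pi-q)\mathbb 1_{S_\pi}]\,d\pi+\tfrac12\|q\|_2^2=\nu(\mathbf S)+\tfrac12\|\bar S-q\|_2^2. \tag{4}
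$$
In particular, $D(\mathbf S,p)=\mathcal R(\mathbf S)-\mathcal R(p)$.

## 4 Learning with high-dimensional matrices

We use a small part of the sample to fit one classifier for each level and each support. The rest is spent on weighting the supports. This division follows the aggregation of leaders in [7].

### 4.1 Classification on each support

**Proposition 4.1 (Accuracy of the fitted classifiers).** *Write $\mathcal S$ as a finite union of classes $\mathcal C_j$ of VC dimension at most $v$, where $v\ge1$. Let $\hat S_{\pi,j}$ minimize the empirical version of $R_\pi$ over $\mathcal C_j$, computed from $m$ observations. Let $j(\pi)$ be the first index minimizing $\inf_{\mathcal C_j}R_\pi$, and put $\hat{\mathbf S}=(\hat S_{\pi,j(\pi)})_\pi$. For every fixed $[0,1]$-valued $q$ and every $\lambda\in(0,1]$,*
$$
\mathbb E\big[\mathcal R(\hat{\mathbf S})-\lambda D(\hat{\mathbf S},q)\big]\le\mathcal R^*+C\lambda^{-1/3}(v/m)^{2/3}.
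$$

The absence of $\log n$ matters here. A cost of $V\log n$ would affect the leading constant whenever $d$ is at most polynomial in $n$.

### 4.2 Weighted votes for the level sets

Take candidate sets $\hat S_{\pi,j}$, $j\le M$, and a further sequence $(\boldsymbol X_i,y_i)_{i\le N}$. For $\theta,\varepsilon>0$, use the learning rate
$$
\eta_\pi=\frac{\theta}{\pi(1-\pi)+\varepsilon+\theta}.
$$
At step $i$, we replace the level $\pi$ by a working level $u_{i,\pi}(\boldsymbol X)\in[0,1]$, specified later. Define probability weights on the supports by
$$
w_{i,\pi}(j)\propto\exp\Big(-\eta_\pi\sum_{k<i}\big(u_{k,\pi}(\boldsymbol X_k)-y_k\big)\mathbb 1\{\boldsymbol X_k\in\hat S_{\pi,j}\}\Big).
$$
The weighted vote is $G_{i,\pi}=\sum_jw_{i,\pi}(j)\mathbb 1_{\hat S_{\pi,j}}$. We adjust it slightly and average over levels:
$$
\gamma_{i,\pi}=\frac1{\eta_\pi}\log\frac{1-G_{i,\pi}+G_{i,\pi}e^{\eta_\pi(1-u_{i,\pi})}}{1-G_{i,\pi}+G_{i,\pi}e^{-\eta_\pi u_{i,\pi}}},\qquad g_i=\int\gamma_{i,\pi}\,d\pi. \tag{5}
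$$
As in Vovk's aggregating algorithm [12], the adjustment makes the one-step regret the same for both labels.

**Proposition 4.2 (Regret at one level).** *We have $\gamma_{i,\pi}\in[0,1]$. For every data sequence, every $\pi$ and every $j$,*
$$
\sum_{i=1}^N(u_{i,\pi}-y_i)\big(\gamma_{i,\pi}-\mathbb 1_{\hat S_{\pi,j}}\big)\le\frac L{\eta_\pi}+\frac\theta2\sum_{i=1}^N\frac{u_{i,\pi}(1-u_{i,\pi})}{\pi(1-\pi)+\varepsilon}\,\gamma_{i,\pi}(1-\gamma_{i,\pi}),
$$
*where the $i$-th terms are evaluated at $\boldsymbol X_i$.*

### 4.3 Nonparametric matrix regression

Set $\theta=(2L/n)^{1/3}$, $\varepsilon=\frac12\sqrt{V/W}$, $m=\lfloor\varepsilon n/3\rfloor$ and $N=n-3m$. Split the sample into three blocks of size $m$ and one of size $N$.

1. On each of the first two blocks, minimize the empirical $R_\pi$ over $\mathcal S$ and integrate the resulting indicators over $\pi$. Call the two functions $q_1,q_2$, and put $q=(q_1+q_2)/2$.
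2. On the third block, compute the empirical minimizer $\hat S_{\pi,j}$ over each $\mathcal S_j$.
3. On the last block, compute (5) with $u_{i,\pi}=(1-\varepsilon)\pi+\varepsilon q$. Return
$$\hat p=\varepsilon q+\frac{1-\varepsilon}N\sum_{i=1}^Ng_i .$$

Shifting the levels toward $q$ produces the negative term required by Proposition 4.1.

**Theorem 4.3 (Oracle inequality with explicit constant).** *If $n\ge6W$, then for every distribution $\mathbb P$,*
$$
\mathbb E\|\hat p-p\|_2^2\le\underbrace{\mathcal A(\mathbb P)}_{\text{approximation}}+\underbrace{\Big(\frac L{4n}\Big)^{2/3}+\frac{2L}n}_{\text{choice of supports}}+\underbrace{C\Big(\frac VW\Big)^{1/6}\Big(\frac Wn\Big)^{2/3}}_{\text{fit within supports}} .
$$
*Under Assumption 1, the right side is $\mathcal A(\mathbb P)+(1+o(1))(L/4n)^{2/3}$, uniformly in $\mathbb P$.*

**Corollary 4.4 ($L_1$ accuracy).** *Let $n\ge6W$. Suppose that $\inf_{S\in\mathcal S}R_\pi(S)-R_\pi(\{p\ge\pi\})\le a_n$ for $\pi=1/H,\dots,(H-1)/H$. Then*
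$$
\mathbb E\|\hat p-p\|_1\le\frac1{2H}+\sqrt{2a_n}+C\Big(\frac Wn\Big)^{1/3}.
$$

The hypothesis on $a_n$ follows from Assumption 2(i) and inequality (18) of [1], and $W\le C(s_1+s_2)(r+\log d)$ for square matrices.

For the comparison with (1), note that its margin condition, with fixed constants, allows $H\to\infty$ only if $\alpha\le1/2$. Indeed, some grid level has $\mu=\mathbb P(|p-\pi|\le1/H)\ge1/H$. Reversing the Bayes rule on this event adds at most $2\mu/H$ to the hinge risk. For large $H$, Assumption 3 of [1] then forces $\mu\lesssim(\mu/H)^\alpha$, and so $H^{2\alpha-1}\lesssim1$. Whenever (1) tends to zero under that condition, its exponent is therefore at most $1/6$. Corollary 4.4 has exponents $1/3$ and $1/2$ on the statistical and approximation errors.

**Corollary 4.5 (Adaptation).** *There is an estimator that does not use $(r,s_1,s_2)$ and has mean squared error at most $\mathcal A(\mathbb P)+(1+o(1))(L/4n)^{2/3}$, uniformly in $\mathbb P$, along every sequence of triples satisfying Assumption 1.*

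## 5 Minimax constants

We now show that Theorem 4.3 cannot be improved at first order. Infima below are over all estimators.

**Theorem 5.1 (Exact minimax remainder).** *Under Assumption 1,*
$$
\inf_{\hat f}\sup_{\mathbb P}\Big\{\mathbb E\|\hat f-p\|_2^2-\mathcal A(\mathbb P)\Big\}=(1+o(1))\Big(\frac L{4n}\Big)^{2/3}.
$$

The lower bound uses only rank-one coefficients and holds even if the law of $\boldsymbol X$ is known. It hides an independent support at each of many levels. Every signal lies just below the strength at which its support could be recovered.

**Theorem 5.2 (Correct model).** *Under Assumption 1,*
$$
\big(6^{-1/3}-o(1)\big)\Big(\frac Ln\Big)^{1/3}\le\inf_{\hat f}\sup_{\mathcal P_0}\mathbb E\|\hat f-p\|_1\le\inf_{\hat f}\sup_{\mathcal P_0}\big(\mathbb E\|\hat f-p\|_2^2\big)^{1/2}\le\big(3^{-1/2}+o(1)\big)\Big(\frac Ln\Big)^{1/3}.
$$

The ratio of the two constants is below $1.05$. The upper bound uses (5) with working levels halfway between $\pi$ and the forecast itself. On the squared scale its constant is $1/3$, which is smaller than the constant $4^{-2/3}\approx0.397$ of Theorem 5.1. Thus protection against misspecification has a strictly positive first-order cost.

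## 6 Discussion

For sparse low-rank level sets, the leading term of the minimax remainder depends only on the number of supports. The dependence on the noise enters through $\int\pi(1-\pi)\,d\pi=1/6$.

The results have three limits. Our bounds are in expectation, and we prove no exponential deviation inequality. The estimators minimize a weighted 0–1 loss and enumerate supports, so they serve as statistical benchmarks rather than fast algorithms. Finally, Theorem 5.2 brackets the constant for the correct model without determining it.

## Appendix: Proofs

### A.1 Conventions and VC dimensions

Write each coefficient on a support as a product of an $s_1\times r$ and an $r\times s_2$ factor. Every indicator in $\mathcal S_j$ is a pointwise limit of indicators with rational factors and intercepts: take $\boldsymbol B_k\to\boldsymbol B$ and $b_k\to b$ with $b_k-b\ge\|\boldsymbol B_k-\boldsymbol B\|_F^{1/2}$. Restricting to this countable subclass leaves all infima of $R_\pi$ unchanged. We do so and break ties by a fixed enumeration, which makes all estimators measurable.

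A collection of $k\ge\ell$ quadratic polynomials in $\ell$ variables has at most $(16ek/\ell)^\ell$ sign patterns [13]. This is less than $2^k$ when $k\ge9\ell$. Taking $\ell=r(s_1+s_2)+1$ bounds the VC dimension of $\mathcal S_j$ by $V$.

If $\mathcal S$ shatters $k\ge V$ points, Sauer's lemma gives
$$k\log2\le L+V\log(ek/V)\le L+V\log4+k/4.$$
Hence $k\le4W$.

### A.2 Proof of Proposition 3.1

The product $(\pi-g)(\gamma_\pi-\mathbb 1\{\pi\le g\})$ is nonnegative, so its integral is $\nu(\gamma)$. Expanding it gives the identity.

Put $z_\pi=|\gamma_\pi-\mathbb 1\{\pi\le g\}|$. Then $\gamma_\pi(1-\gamma_\pi)=z_\pi(1-z_\pi)$. Maximizing over $z_\pi\ge0$ gives
$$
\frac\theta2z_\pi(1-z_\pi)-\beta|\pi-g|z_\pi\le\frac{(\theta/2-\beta|\pi-g|)_+^2}{2\theta}.
$$
The right side integrates over $\mathbb R$ to $\theta^2/(24\beta)$. ∎

### A.3 Proof of Proposition 4.1

We need an offset maximal inequality of the type studied in [14, 15]. Let $\mathbb P_m$ denote the empirical measure.

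**Lemma A.1.** *Let $\mathcal T$ be a countable class of subsets of a set $\Omega$, with VC dimension at most $v$. Let $|\xi(\boldsymbol X,y)|\le1$ and $a\in(0,1]$. Then*
$$
\mathbb E\sup_{T\in\mathcal T}\big[(\mathbb P-\mathbb P_m)(\xi\mathbb 1_T)-a\mathbb P(T)\big]\le\frac{Cv}{ma}\log\Big(e+\frac{ma^2\mathbb P(\Omega)}v\Big).
$$

*Proof.* Put $\zeta=\xi-a/2$, so $|\zeta|\le3/2$. The bracket equals $(\mathbb P-\mathbb P_m)(\zeta\mathbb 1_T)-\frac a2(\mathbb P+\mathbb P_m)(T)$. Symmetrization with a ghost sample and independent signs $\sigma_i$ bounds its expected supremum by $\frac2m\mathbb E\sup_TZ_T$, where
$$Z_T=\sum_i(\sigma_i\zeta_i-a/2)\mathbb 1\{\boldsymbol X_i\in T\}.$$

Condition on the data, and suppose that $k$ points lie in $\Omega$. By Haussler's bound [16], for every $t>0$ the traces of $\mathcal T$ have a net of Hamming radius $t$ and size at most $\{C(1+k/t)\}^v$. Take $t=v/a^2$.

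For each $T$, Hoeffding's lemma gives $\mathbb E_\sigma\exp(4aZ_T/9)\le1$. The expected maximum over the net is therefore at most $C(v/a)\log(e+k/t)$.

Replacing $T$ by its net point changes the drift by at most $at/2=v/(2a)$. By Dudley's entropy bound [17, Corollary 2.2.8], the expected largest change in the signed sum is at most
$$
C\int_0^{\sqrt t}\sqrt{v\log(e+k/x^2)}\,dx\le C\sqrt{vt\log(e+k/t)} .
$$
Thus $\mathbb E_\sigma\sup_TZ_T\le C(v/a)\log(e+ka^2/v)$. Since $\mathbb Ek=m\mathbb P(\Omega)$, Jensen's inequality completes the proof. ∎

We turn to the proposition, which is trivial if $v>m$. Assume $v\le m$, fix $\pi$, and write $\hat S=\hat S_{\pi,j(\pi)}$ and $Q=\{q\ge\pi\}$. Let $\hat R_\pi$ be the empirical risk. For each $S\in\mathcal C_{j(\pi)}$,
$$R_\pi(\hat S)-R_\pi(S)\le(R_\pi-\hat R_\pi)(\hat S)-(R_\pi-\hat R_\pi)(S).$$
The last term has mean zero, as does $(R_\pi-\hat R_\pi)(Q)$. Put $\xi=(\pi-y)(1-2\mathbb 1_Q)$ and $\mathcal T=\{S\Delta Q:S\in\mathcal C_{j(\pi)}\}$. We obtain
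$$
\mathbb E\big[R_\pi(\hat S)-\lambda\mathbb P(|q-\pi|\mathbb 1_{\hat S\Delta Q})\big]-\inf_{\mathcal S}R_\pi
\le\mathbb E\sup_{T\in\mathcal T}\big[(\mathbb P-\mathbb P_m)(\xi\mathbb 1_T)-\lambda\mathbb P(|q-\pi|\mathbb 1_T)\big]. \tag{6}
$$

Let $\rho^3=v/(m\lambda^2)$ and $a_k=\lambda2^{k-1}\rho$ for $k\ge0$. Define the bands
$$\Omega_0=\{|q-\pi|\le\rho\},\qquad \Omega_k=\{2^{k-1}\rho<|q-\pi|\le2^k\rho\}\quad(k\ge1).$$
Every nonempty band has $a_k\le1$, and
$$
\lambda\mathbb P(|q-\pi|\mathbb 1_T)\ge\sum_{k\ge0}a_k\mathbb P(T\cap\Omega_k)-a_0\mathbb P(\Omega_0).
$$
Apply Lemma A.1 to $\{T\cap\Omega_k:T\in\mathcal T\}$, which has VC dimension at most $v$. By Fubini's theorem, $\int\mathbb P(\Omega_k)\,d\pi\le2^{k+1}\rho$. Jensen's inequality now bounds the integral of (6) by
$$
\lambda\rho^2+\frac{Cv}{m\lambda\rho}\sum_{k\ge0}2^{-k}\log(e+8^k)\le C\lambda^{-1/3}(v/m)^{2/3}.\qquad∎
$$

### A.4 Proof of Proposition 4.2

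Drop the subscript $\pi$ and put $\phi_i(z)=-\eta^{-1}\log(1-G_i+G_ie^{-\eta z})$. The normalizing constants of the weights telescope, which gives
$$
\sum_i\phi_i(u_i-y_i)=-\frac1\eta\log\Big[\frac1M\sum_{j'}e^{-\eta\sum_i(u_i-y_i)\mathbb 1_{\hat S_{j'}}}\Big]\le\sum_i(u_i-y_i)\mathbb 1_{\hat S_j}+\frac L\eta. \tag{7}
$$

Now drop $i$ as well. The derivative $\psi=\phi'$ lies in $[0,1]$, and $\psi'=-\eta\psi(1-\psi)$. By (5), $\gamma=\int_{u-1}^u\psi(z)\,dz\in[0,1]$. For both $y=0$ and $y=1$,
$$
\phi(u-y)=\gamma(u-y)+(1-u)\phi(u)+u\phi(u-1).
$$
Since $\phi(0)=0$, Taylor's theorem shows that the last two terms sum to at least $-\frac12u(1-u)\max_{[u-1,u]}|\phi''|$.

The function $\psi(1-\psi)$ changes by a factor of at most $e^\eta$ over this interval. By concavity, its average there is at most $\gamma(1-\gamma)$. Hence
$$\phi(u-y)\ge\gamma(u-y)-\tfrac12\eta e^\eta u(1-u)\gamma(1-\gamma).$$
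Insert this into (7), and use $\eta e^\eta\le\eta/(1-\eta)=\theta/\{\pi(1-\pi)+\varepsilon\}$. ∎

### A.5 Proof of Theorem 4.3

*The pilot.* We use the gain from taking a midpoint, an idea familiar from [18, 19]. Let $\mathbf S^1$ be the family fitted on the first block. By (3) and (4),
$$\mathcal R(\mathbf S^1)-\tfrac14D(\mathbf S^1,q_2)\ge\mathcal R(q_1)-\tfrac18\|q_1-q_2\|_2^2.$$
Also,
$$\mathcal R(q)=\tfrac12\mathcal R(q_1)+\tfrac12\mathcal R(q_2)-\tfrac18\|q_1-q_2\|_2^2.$$
Condition on $q_2$ and apply Proposition 4.1 with the single class $\mathcal S$, $v=4W$ and $\lambda=1/4$. Since $q_1$ and $q_2$ have the same law,
$$\mathbb E\mathcal R(q)\le\mathcal R^*+C(W/m)^{2/3}. \tag{8}$$

*The weights.* Put $\kappa=1-\varepsilon$ and $u_\pi=\kappa\pi+\varepsilon q$. Let $\hat{\mathbf S}$ be the family in Proposition 4.1 for the third block and the classes $\mathcal S_j$. Since $|u_\pi-\pi|\le\varepsilon$, we have $u_\pi(1-u_\pi)\le\pi(1-\pi)+\varepsilon$. Moreover,
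$$
\int(u_\pi-y)\gamma_{i,\pi}\,d\pi=\tfrac\kappa2g_i^2+(\varepsilon q-y)g_i+\kappa\nu(\gamma_i),\qquad
\Lambda:=\int\frac L{\eta_\pi}d\pi=L\Big(1+\frac{1/6+\varepsilon}\theta\Big).
$$
Integrate Proposition 4.2 with $j=j(\pi)$, and apply (2) with $\beta=\kappa$. The terms $\kappa\nu(\gamma_i)$ cancel and leave
$$
\sum_i\big[\tfrac\kappa2g_i^2+(\varepsilon q-y_i)g_i\big]\le\sum_i\int(u_\pi-y_i)\mathbb 1_{\hat S_{\pi,j(\pi)}}d\pi+\frac{N\theta^2}{24\kappa}+\Lambda. \tag{9}
$$

*Expectations.* Given the first three blocks, (4) shows that each integral on the right has mean
$$\mathcal R(\hat{\mathbf S})-\varepsilon D(\hat{\mathbf S},q)+\tfrac\varepsilon2\|q\|_2^2.$$
For a fixed function $g$, expanding the square gives
$$
\mathcal R(\varepsilon q+\kappa g)=\varepsilon\mathcal R(q)+\kappa\Big\{\mathbb E\big[\tfrac\kappa2g^2+(\varepsilon q-y)g\big]-\tfrac\varepsilon2\|q\|_2^2\Big\}.
$$
The function $g_i$ depends only on observations before step $i$. Take expectations in (9), and use convexity of $\mathcal R$ and $N\ge\kappa n$:
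$$
\mathbb E\mathcal R(\hat p)\le\varepsilon\mathbb E\mathcal R(q)+\kappa\mathbb E\big[\mathcal R(\hat{\mathbf S})-\varepsilon D(\hat{\mathbf S},q)\big]+\frac{\theta^2}{24}+\frac\Lambda n .
$$
Apply (8) to the first term. Apply Proposition 4.1 to the second, conditionally on $q$ and with $\lambda=\varepsilon$. Since $L/n=\theta^3/2$, identity (3) yields
$$
\mathbb E\|\hat p-p\|_2^2-\mathcal A(\mathbb P)\le\frac{\theta^2}4+\frac{2L}n+\varepsilon\theta^2+C\varepsilon\Big(\frac Wm\Big)^{2/3}+C\varepsilon^{-1/3}\Big(\frac Vm\Big)^{2/3}.
$$
Here $\theta^2/4=(L/4n)^{2/3}$. The condition $n\ge6W$ gives $m\ge\varepsilon n/6$. With $\varepsilon=\frac12\sqrt{V/W}$, each of the last three terms is at most $C(V/W)^{1/6}(W/n)^{2/3}$. ∎

### A.6 Proofs of the corollaries

*Corollary 4.4.* The excess risk of $S$ at level $\pi$ is $e_\pi(S)=\mathbb E[(\pi-p)\mathbb 1_S]+\mathbb E(p-\pi)_+$. For a grid level $\pi_0$ and $w=1/(2H)$,
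$$
\int_{\pi_0-w}^{\pi_0+w}e_\pi(S)\,d\pi=2w\,e_{\pi_0}(S)+\tfrac12\mathbb E(w-|p-\pi_0|)_+^2 .
$$
Use the whole space on $[0,w]$ and the empty set on $[1-w,1]$. These contribute only the last term, with $\pi_0=0$ and $\pi_0=1$ respectively. At each $\boldsymbol X$, at most one of the squared terms is nonzero. Therefore $\mathcal A(\mathbb P)\le2a_n+w^2$. Apply Theorem 4.3 and the Cauchy–Schwarz inequality. ∎

*Corollary 4.5.* Reserve $n_0=\lceil n^{5/6}\rceil$ observations. On the others, compute $\hat p$ for every triple with $6W\le n-n_0$. For $[0,1]$-valued candidates $f_k$ with prior weights $w_k$, the progressive mixture rule [20] on the reserved data has mean squared error at most
$$\min_k\{\|f_k-p\|_2^2+C\log(1/w_k)/n_0\}.$$
Take weights proportional to $(rs_1s_2)^{-2}$. The additional cost is at most $Cn^{-5/6}\log V=o((L/n)^{2/3})$, and $n-n_0\sim n$. ∎

### A.7 Proof of the upper bound in Theorem 5.2

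Take $\theta=(L/n)^{1/3}$ and $\varepsilon=(V/L)^{1/4}+(L/n)^{1/6}$, so that $\varepsilon\to0$ and $\theta/\varepsilon\to0$. Fit the sets $\hat S_{\pi,j}$ on $m=\lceil\varepsilon n\rceil$ observations. On the other $N=n-m$, use (5) with
$$u_{i,\pi}=(\pi+g_i)/2 .$$
This determines $g_i(\boldsymbol X)$ uniquely, because $\gamma_{i,\pi}$ is $[0,1]$-valued, continuous and nonincreasing in $u_{i,\pi}$. The estimator is $\tilde p=N^{-1}\sum_ig_i$.

We have $u_{i,\pi}(1-u_{i,\pi})\le\pi(1-\pi)+|\pi-g_i|/2$ and $\int|\pi-g_i|\gamma_{i,\pi}(1-\gamma_{i,\pi})\,d\pi\le\nu(\gamma_i)$. Apply (2) with $\beta=\frac12-\frac\theta{4\varepsilon}$, which is positive for large $n$. The $i$-th variance term in Proposition 4.2 then has integral at most $\frac12\nu(\gamma_i)+\theta^2/(24\beta)$. Cancelling $\frac12\nu(\gamma_i)$ as before gives
$$
\sum_i\Big[\tfrac34g_i^2-y_ig_i-\int(u_{i,\pi}-y_i)\mathbb 1_{\hat S_{\pi,j(\pi)}}d\pi\Big]\le\frac{N\theta^2}{24\beta}+\Lambda .
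$$

Write $\bar S$ for the average of $\hat{\mathbf S}$ and $D=D(\hat{\mathbf S},p)$. By (2) and (4), the conditional mean of the $i$-th bracket is
$$
\tfrac34\|g_i-p\|_2^2-\tfrac12\mathbb E_{\boldsymbol X}[(g_i-p)(\bar S-p)]-\tfrac12D\ \ge\ \frac{3-\varepsilon}4\|g_i-p\|_2^2-\frac D\varepsilon .
$$
The inequality uses Young's inequality and $\|\bar S-p\|_2^2\le2D$.

When $\mathcal A(\mathbb P)=0$, we have $\mathcal R^*=\mathcal R(p)$. Proposition 4.1 with $q=p$ and $\lambda=1/2$ then gives $\mathbb ED\le C(V/m)^{2/3}$. Hence $\mathbb ED/\varepsilon\le C(V/L)^{1/4}\theta^2=o(\theta^2)$. By convexity,
$$
\frac{3-\varepsilon}4\,\mathbb E\|\tilde p-p\|_2^2\le\Big(\frac1{12}+\frac16+o(1)\Big)\theta^2,
$$
uniformly over $\mathcal P_0$. Thus $\mathbb E\|\tilde p-p\|_2^2\le(1/3+o(1))\theta^2$. ∎

### A.8 Proof of the lower bounds in Theorems 5.1 and 5.2

The prior resembles a sparse superposition code [21]. Step 4 is the strong converse argument of Wolfowitz [22], which yields an all-or-nothing effect like that in [23].

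**Step 1: The distributions.** Fix an integer $K\ge1$ and $\delta\in(0,1/4)$. For $0\le k<K$ put $\mu_k=1-(k+\frac12)/K$. Then
$$
\sum_k\mu_k=\frac K2,\qquad v_K:=\frac1K\sum_k\mu_k(1-\mu_k)=\frac16+\frac1{12K^2}.
$$
Set
$$Z=\int_\delta^{1-\delta}\pi(1-\pi)\,d\pi,\qquad \theta^3=\frac{2(1-\delta)ZL}{v_Kn},\qquad h=\frac\theta K .$$
Let $M_c=\lfloor(d_1-1)/(Ks_1)\rfloor$ for $1\le c\le s_1$, and $M_c=\lfloor(d_2-1)/(Ks_2)\rfloor$ for $s_1<c\le s_1+s_2$. Assumption 1 gives $\theta\to0$, $\min_cM_c\to\infty$ and $L':=\sum_c\log M_c\sim L$.

Draw latent variables as follows.

- A type $c$ has probability $(\log M_c)/L'$.
- Independently, an integer $t$ with $\pi_t:=(t+K/2)h\in[\delta,1-\delta]$ has probability $h\pi_t(1-\pi_t)/Z_n$. The normalizing constant satisfies $Z_n\to Z$, and $t\ge1$ for large $n$.
- Given $(c,t)$, the bits $z_{k,j}\sim\mathrm{Bernoulli}(\mu_k)$ are independent, for $0\le k<K$ and $j\le M_c$.

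The parameter is $J=(J_{\ell,c})$, indexed by types $c$ and integers $0\le\ell\le1/h$. Under the prior, its entries are independent and uniform on $\{1,\dots,M_c\}$. Put $f_0=\pi_t$ and
$$
p_J=f_0+\theta\sum_{k=0}^{K-1}\big(z_{k,J_{t+k,c}}-\mu_k\big).
$$
Since $|p_J-f_0|\le K\theta$, this is a probability for large $n$.

**Step 2: The matrix design.** Choose disjoint groups of rows indexed by $(c,\rho)$, for $c\le s_1$ and residues $\rho$ modulo $K$, each of size $M_c$. Choose groups of columns likewise for $c>s_1$. At least one row and one column remain unused.

Given the latent variables, define a vector $\boldsymbol x$ whose $j$-th entry in group $(c,\,t+k\bmod K)$ is $t+k+z_{k,j}/2$, for $0\le k<K$. Its other entries are zero. Set $\boldsymbol X=\boldsymbol x\mathbf 1^\top/s_2$ if $c\le s_1$, and $\boldsymbol X=\mathbf 1\boldsymbol x^\top/s_1$ otherwise. The zero pattern of $\boldsymbol X$ identifies $c$, and its nonzero entries then identify $t$ and all the bits. So $p_J$ is a function of $\boldsymbol X$. Let $\mathbb P_J$ be the resulting law of $(\boldsymbol X,y)$.

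For each $\ell$, select member $J_{\ell,c}$ of group $(c,\ell\bmod K)$, for every $c$. This selects $s_1$ rows and $s_2$ columns. Let $\boldsymbol B_\ell$ be the rank-one indicator matrix of their product. Then
$$\langle\boldsymbol X,\boldsymbol B_\ell\rangle=t+k+z_{k,J_{\ell,c}}/2,$$
where $k\in\{0,\dots,K-1\}$ solves $t+k\equiv\ell\pmod K$. Thus $S_\ell=\{\langle\boldsymbol X,\boldsymbol B_\ell\rangle\ge\ell+\frac12\}$ belongs to $\mathcal S$, and
$$
\mathbb 1_{S_\ell}=\begin{cases}1,&\ell<t,\\ z_{\ell-t,J_{\ell,c}},&t\le\ell<t+K,\\0,&\ell\ge t+K.\end{cases}
$$

**Step 3: The approximation error.** Let $\mathbf S$ use $S_\ell$ at the levels $\pi\in(\ell h,(\ell+1)h]$. It agrees with the level sets of $f_0$ outside the window $\pi_t\pm\theta/2$. The midpoint of cell $t+k$ is $\pi_t+\theta(\frac12-\mu_k)$. Given $(c,t)$, the covariance between $p_J$ and the bit used in that cell is $\theta\mu_k(1-\mu_k)$. Therefore
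$$
\mathcal R(\mathbf S)-\mathcal R(f_0)=h\theta\sum_k\big[\mu_k(\tfrac12-\mu_k)-\mu_k(1-\mu_k)\big]-\int_{-\theta/2}^0x\,dx=-\frac{\theta^2}4+\frac{\theta^2}8 .
$$
Since $\|p_J-f_0\|_2^2=Kv_K\theta^2$, identity (3) gives
$$\mathcal A(\mathbb P_J)\le Kv_K\theta^2-\theta^2/4. \tag{10}$$

**Step 4: No index can be recovered.** Define
$$\varphi_{\ell,c,j}=\theta\,(z_{\ell-t,j}-\mu_{\ell-t})\,\mathbb 1\{\text{the type is }c,\ 0\le\ell-t<K\}.$$
These functions are mutually orthogonal, their norms do not depend on $j$, and $p_J-f_0=\sum_{\ell,c}\varphi_{\ell,c,J_{\ell,c}}$.

Fix $(\ell,c)$ and condition on all other entries of $J$. Let $P_j$ be the law of the sample when $J_{\ell,c}=j$, and write $\varphi=\varphi_{\ell,c,j}$. Let $Q$ be the law of the sample under the regression function $p^\circ=p_J-\varphi$, which does not depend on $j$. Under $P_j$, the log likelihood ratio $\log(dP_j/dQ)$ is a sum of $n$ independent copies of
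$$\log\Big(1+\frac{\varphi\,(y-p^\circ)}{p^\circ(1-p^\circ)}\Big).$$
Recall that $|\varphi|\le\theta$, $|p^\circ-\pi_t|\le K\theta$ and $\pi_t\in[\delta,1-\delta]$. Taylor expansion shows that each term has mean $(\frac12+o(1))I$ and second moment $(1+o(1))I$, where
$$
I=\mathbb E\frac{\varphi^2}{\pi_t(1-\pi_t)}\le\frac{\log M_c}{L'}\cdot\frac{v_K\theta^3}{Z_n}=(2-2\delta+o(1))\frac{\log M_c}n .
$$
All $o(1)$ terms are uniform in $\ell$, $c$ and $J$.

Put $\tau=(1-\delta/2)\log M_c$. For any rule $\hat\jmath$, a change of measure and Chebyshev's inequality give, for large $n$,
$$
\frac1{M_c}\sum_jP_j(\hat\jmath=j)\le\max_jP_j\Big(\log\frac{dP_j}{dQ}>\tau\Big)+\frac{e^\tau}{M_c}\le\frac C{\delta^2\log M_c}+M_c^{-\delta/2}=o(1).
$$
Let $\omega_{\ell,c}$ be the posterior law of $J_{\ell,c}$ given the sample. Apply this bound to its mode and average over the other entries of $J$. We get
$$\mathbb E\sum_j\omega_{\ell,c}(j)^2\le\mathbb E\max_j\omega_{\ell,c}(j)=o(1),$$
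uniformly in $(\ell,c)$. By orthogonality, the posterior mean $\bar p$ of $p_J$ satisfies
$$
\mathbb E\|\bar p-f_0\|_2^2=\sum_{\ell,c}\|\varphi_{\ell,c,1}\|_2^2\ \mathbb E\sum_j\omega_{\ell,c}(j)^2=o(\theta^2). \tag{11}
$$

**Step 5: Conclusion.** By (11), every estimator has Bayes risk
$$
\mathbb E\|\hat f-p_J\|_2^2\ge\mathbb E\|p_J-\bar p\|_2^2=Kv_K\theta^2-o(\theta^2).
$$
Subtracting (10) shows that the minimax remainder is at least
$$
(1-o(1))\frac{\theta^2}4=(1-o(1))\Big(\frac{(1-\delta)Z}{4v_K}\cdot\frac Ln\Big)^{2/3}.
$$
Let $n\to\infty$, and then let $\delta\to0$ and $K\to\infty$. Both $Z$ and $v_K$ tend to $1/6$. Together with Theorem 4.3, this proves Theorem 5.1.

For Theorem 5.2 take $K=1$, so that $v_K=1/4$. Then (10) gives $\mathbb P_J\in\mathcal P_0$, and $p_J=f_0\pm\theta/2$. Clipping $\hat f$ to $[f_0-\theta/2,f_0+\theta/2]$ cannot increase its error. After clipping,
$$|\hat f-p_J|=\frac\theta2-\frac2\theta(p_J-f_0)(\hat f-f_0).$$
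Taking the posterior expectation and using (11),
$$
\mathbb E\|\hat f-p_J\|_1\ge\frac\theta2-\mathbb E\|\bar p-f_0\|_1=(1-o(1))\Big(\frac{(1-\delta)ZL}n\Big)^{1/3}.
$$
Letting $\delta\to0$ gives the constant $6^{-1/3}$. The middle inequality of Theorem 5.2 is Cauchy–Schwarz. ∎
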